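# Fixed-domain equivalence and orthogonality of non-Gaussian fields built from Matérn processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider one realization, on $[0,1]^d$ with $d\le3$, of a smooth function $g(Z)$ of independent copies of a Matérn field with known smoothness $\nu$. Gamma, Student and beta fields are built in this way and are fitted by composite likelihood. We determine when $g(Z)$ is absolutely continuous with respect to independent Gaussian Matérn fields with the same parameters. This happens if and only if the Jacobian of $g$ has orthonormal rows and one of the following holds: $\nu>d/4$, $(d,\nu)=(2,1/2)$, or $g$ is locally affine. We deduce the microergodic parameters of gamma and Student fields. Their degrees of freedom are microergodic exactly when $\nu\le d/4$ and $(d,\nu)\ne(2,1/2)$. In the remaining cases, for gamma fields with enough degrees of freedom to avoid zero and for nested dense designs, the Gaussian likelihood of the square root of the data is asymptotically efficient. Finally, in dimension one, for $\nu<1/2$ and gamma fields that avoid zero, the one-neighbor composite likelihood estimator of the degrees of freedom is inconsistent, even where this parameter is microergodic.

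**Keywords:** non-Gaussian field, microergodicity, equivalence of measures, composite likelihood, fixed-domain asymptotics.

## 1 Introduction

Spatial data are often skewed, heavy-tailed or bounded. A common way to model them is to apply a fixed function to several independent Gaussian fields. Sums of squares give gamma fields [6], and suitable ratios give Student fields [5] and beta fields [4]. The full likelihood of these models is intractable, but their bivariate densities are explicit. They are therefore fitted by composite likelihood, which is justified under increasing-domain asymptotics.

Under fixed-domain asymptotics, one must first ask which parameters can be estimated at all. For Gaussian fields, the answer comes from the Feldman–Hájek dichotomy between equivalence and orthogonality [18, 19]. For the Matérn model with variance $\sigma^2$, spatial scale $\alpha$ and $d\le3$, Zhang [20] proved that only $\sigma^2\alpha^{2\nu}$ is microergodic. Higher dimensions are treated in [1, 16], and efficient estimation in [14, 22]. These results concern Gaussian laws. For the fields above, the only analogue that we know is the Markov case $d=1$, $\nu=1/2$, where Girsanov's theorem compares Bessel processes of different dimensions [17, Chapter XI].

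The fixed-domain theory of composite likelihood is also mostly Gaussian [2, 13, 21]; an exception is [9], on max-stable fields. Our starting point is the work of Bachoc and Lagnoux [2]. In dimension one, they found that composite likelihood estimators lose the rate $n^{1/2}$ when $\nu<1/4$, because a term of order $n^{-2\nu}$ that depends on the level of the process exceeds the sampling noise. In their model, this is a defect of the estimator.

We show that, in the non-Gaussian models where composite likelihood is most needed, the same threshold is a property of the statistical experiment. It decides which parameters can be estimated by any method.

First, we characterize the smooth maps $g$ for which $g(Z)$ is absolutely continuous with respect to a Gaussian Matérn law. The characterization covers every $d\le3$ and every $\nu>0$, including the critical values. The threshold is $\nu=d/4$, with the exponential covariance in the plane as the only exceptional case.

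Second, we obtain the counterpart of Zhang's theorem for gamma and Student fields. In the plane, for instance, their degrees of freedom are microergodic for $\nu<1/2$ and cannot be estimated consistently for $\nu\ge1/2$.

Third, we draw consequences for gamma fields that avoid zero. Above the threshold, the intractable likelihood can be replaced by a Gaussian one with no asymptotic loss. Below it, in dimension one, the one-neighbor composite likelihood fails to recover the degrees of freedom although the data determine them.

The proof of absolute continuity reveals the latent field from coarse to fine scales, and controls the resulting martingale by a Lindeberg-type argument. The idea of comparing laws through the covariances of martingales is taken from Eldan, Mikulincer and Zhai [10]. Martingales indexed by scale are standard in constructive field theory, see [3]. The proof of orthogonality uses second- and third-order variations. It is related to the second-order expansions of Anderes [1], and to the singularity results of [11] for stochastic partial differential equations.

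Section 2 sets the notation and Section 3 states the general theorem. Section 4 gives the statistical applications and Section 5 concludes. The proofs are gathered in the appendix.

## 2 The context and notation

Throughout, $D=[0,1]^d$ with $d\in\{1,2,3\}$, and $\nu>0$ is fixed. We let $Z=(Z_1,\dots,Z_k)$ consist of independent continuous centered Gaussian fields with covariance function
$$x\mapsto\frac{\sigma^2(\alpha|x|)^\nu}{2^{\nu-1}\Gamma(\nu)}\mathcal K_\nu(\alpha|x|),$$
where $\mathcal K_\nu$ is the modified Bessel function of the second kind. We put $\theta=\sigma^2\alpha^{2\nu}$. We write $\mathsf G_\theta$ for the law on $D$ of $p$ such fields. Up to equivalence, it depends on $(\sigma^2,\alpha)$ only through $\theta$ [20].

Let $U\subset\mathbb R^k$ be open and non-empty, and let $g:U\to\mathbb R^p$ be smooth, that is, $C^\infty$. We study the finite measure
$$\mathsf P_g(B)=\mathbb P\big(Z(D)\subset U,\ g(Z)\in B\big).$$
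The set $U$ allows for maps such as $g(z)=|z|$, which are not smooth everywhere. All laws are defined on the $\sigma$-field generated by point evaluations.

A function of the parameters is *microergodic* if any two parameter values at which it differs give orthogonal laws. A function that is not microergodic has no consistent estimator, whatever the observation points in $D$.

## 3 Comparison with Gaussian measures

### 3.1 Main assumptions

**Condition 3.1.** *Either $\nu>d/4$, or $(d,\nu)=(2,1/2)$.*

We call this the *flexible regime*, and its complement the *rigid regime*.

**Condition 3.2.** *The Jacobian matrix satisfies $Dg\,Dg^\top=I_p$ on $U$.*

For $p=1$, this is the eikonal equation $|\nabla g|=1$. It holds for the Euclidean norm away from the origin, and for the signed distance to any smooth hypersurface near that hypersurface.

### 3.2 Main results

**Theorem 3.3.**

*(i) We have $\mathsf P_g\ll\mathsf G_\theta$ if and only if Condition 3.2 holds and, in the rigid regime, $D^2g=0$ on $U$.*

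*(ii) If $U$ is connected and $g$ is real-analytic, then either $\mathsf P_g\ll\mathsf G_\theta$ or $\mathsf P_g\perp\mathsf G_\theta$.*

*(iii) Assume Conditions 3.1 and 3.2, and let $O=g(U)$. Assume that an affine isometric embedding $\iota:\mathbb R^p\to\mathbb R^k$ satisfies $\iota(O)\subset U$ and $g\circ\iota=\mathrm{id}$ on $O$. Then $\mathsf P_g$ is equivalent to the restriction of $\mathsf G_\theta$ to $O$-valued paths.*

The negative statements rest on the next proposition, which lists quantities revealed by a single path. In the rigid regime, we let $q=3$ if $(d,\nu)=(3,1/2)$ and $q=2$ otherwise.

**Proposition 3.4.** *Consider finitely many models $Y=g(Z)$ with $p=1$, where $Y(x)=0$ if $Z(x)\notin U$. They share $d$ and $\nu$, but may differ in $(k,\sigma^2,\alpha,U,g)$. There are measurable functionals of $Y$, common to all these models, that almost surely return the following values at every interior point $x$ of $D$ with $Z(x)\in U$:*

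*(i) $\theta\,|\nabla g(Z(x))|^2$;*

*(ii) in the rigid regime, $\theta^q\operatorname{tr}\big[(D^2g(Z(x)))^q\big]$.*

The threshold has a simple informal explanation. At lag $h$, the local covariance of $g(Z)$ contains a term in $h^{2\nu}$ and a term in $h^{4\nu}$. Their ratio competes with a sampling noise of order $h^{d/2}$. When $\nu=1/2$, the second term is a polynomial and high-order differences do not see it. The next term is a third moment of relative order $h^{3/2}$, which is visible for $d=3$ but not for $d=2$.

## 4 Application to gamma and Student fields

### 4.1 Microergodic parameters

The gamma field with $k\ge1$ degrees of freedom is $Y=|Z|^2$. Its marginal shape parameter is $k/2$. The event $\{\min_DY>0\}$ always has positive probability, and it is almost sure when $k\min(\nu,1)>d$.

**Theorem 4.1.** *Consider two gamma fields with parameters $(k,\sigma^2,\alpha)$ and $(k',\sigma'^2,\alpha')$.*

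*(i) In the flexible regime, their laws are orthogonal if $\theta\ne\theta'$. If $\theta=\theta'$, their restrictions to $\{\min_DY>0\}$ are equivalent. On this event, the law of $\sqrt Y$ is equivalent to the restriction of $\mathsf G_\theta$ to positive paths.*

*(ii) In the rigid regime, their laws are equivalent if $(k,\theta)=(k',\theta')$, and orthogonal otherwise.*

Let $Z_0$ be a further independent copy of $Z_1$. The Student field of [5] is
$$Y=\mu+\tau Z_0/|Z|,\qquad\mu\in\mathbb R,\ \tau>0.$$
Its marginal law is a $t$ distribution with $k$ degrees of freedom and scale $\tau/\sqrt k$. The variance $\sigma^2$ cancels.

**Theorem 4.2.** *Consider two Student fields with parameters $(k,\mu,\tau,\alpha)$ and $(k',\mu',\tau',\alpha')$.*

*(i) In the flexible regime, their laws are orthogonal if and only if $(\mu,\tau)\ne(\mu',\tau')$. If $(\mu,\tau)=(\mu',\tau')$ and $\min(k,k')\min(\nu,1)>d$, they are equivalent.*

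*(ii) In the rigid regime, their laws are equivalent if $(k,\mu,\tau)=(k',\mu',\tau')$, and orthogonal otherwise.*

Thus the location of a Student field is microergodic, unlike the mean of a Gaussian Matérn field. The spatial scale enters no microergodic combination.

**Remark 4.3.** A beta field is $|Z|^2/(|Z|^2+|Z'|^2)$, where $Z'$ consists of $k'$ further independent copies of $Z_1$. This ratio is scale invariant, so we may take $\theta=1$ whatever $\alpha$. Theorem 3.3(iii) applies to $g(z,z')=(|z|,|z'|)$. Hence, in the flexible regime, no non-constant function of $(k,k',\alpha)$ is microergodic.

### 4.2 Likelihood and composite likelihood

Let $Y$ be a gamma field and let $x_1,x_2,\dots$ be a dense sequence of distinct points of $D$. Put $R_n=(\sqrt{Y(x_i)})_{i\le n}$. Let $\Gamma_n$ be the Matérn covariance matrix at these points, with $\theta=1$ and an arbitrary fixed spatial scale $\alpha_1$. Treating $R_n$ as a centered Gaussian vector gives the estimator
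$$\hat\theta_n=n^{-1}R_n^\top\Gamma_n^{-1}R_n .$$

**Theorem 4.4.** *Assume Condition 3.1 and $k\min(\nu,1)>d$.*

*(i) We have $\sqrt n(\hat\theta_n/\theta-1)\to\mathcal N(0,2)$ in distribution.*

*(ii) Let $p_{n,\theta}$ be the exact density of the observations, with $k$ and $\alpha$ held fixed. For every $t\in\mathbb R$,*
$$\log\frac{p_{n,\theta e^{t/\sqrt n}}}{p_{n,\theta}}=\frac t2\sqrt n\Big(\frac{\hat\theta_n}{\theta}-1\Big)-\frac{t^2}4+o_{\mathbb P}(1).$$
*Hence $\hat\theta_n$ is efficient in the sense of Hájek and Le Cam, even compared with estimators that know $k$ and $\alpha$.*

*(iii) Given $R_n$, the true conditional law of $\sqrt Y$ and the Gaussian conditional law with parameters $(\theta,\alpha_1)$ have total variation distance tending to zero almost surely.*

Under the same assumptions, every rate of convergence in probability proved for Gaussian Matérn data also holds for $\sqrt Y$, by absolute continuity. This includes the rate $n^{1/2}$ of [2, Theorem 4.1(ii)] when $d=1$ and $1/4<\nu<3/4$.

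We now turn to the estimation of $k$, with $d=1$ and $y_i=Y(i/n)$. The conditional law of $y_i$ given $y_{i-1}$ is a scaled non-central chi-square law, whose density $p_\chi(y_i\mid y_{i-1})$ is defined for any real number $\chi>0$ of degrees of freedom. Let $\hat k_n$ maximize $\sum_{i=2}^n\log p_\chi(y_i\mid y_{i-1})$ over $\chi\in I$, where $I\subset(0,\infty)$ is a compact interval with $k$ in its interior.

**Proposition 4.5.** *Let $d=1$, $\nu<1/2$ and $k\nu>1$, and let $\sigma^2$ and $\alpha$ be known. Then $\hat k_n$ converges almost surely to the point of $I$ nearest to*
$$2+\Big(\sigma^2\int_0^1\frac{dx}{Y(x)}\Big)^{-1}.$$
*In particular, $\hat k_n$ is inconsistent, although $k$ is microergodic for $\nu\le1/4$.*

The integral of $1/Y$ plays the role that the integral of the squared process plays in [2]. There it slows the estimator down, while here it determines the limit.

## 5 Concluding remarks

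In dimension at most three, and for noiseless observations, Theorem 3.3 settles when a smooth function of Matérn fields can be compared with a Gaussian Matérn field. It reduces the microergodicity problem for the usual gamma and Student models to explicit conditions on $d$ and $\nu$.

Several questions remain open. In the flexible regime, we have not described the laws on the event that $Z$ has zeros. Proposition 4.5 treats one neighbor only. It would also be interesting to compare two fields neither of which can be mapped to a Gaussian one, such as Wishart fields.

## A Proofs

We write $\lesssim$ for an inequality up to a constant that does not depend on scales or on observation points. We let $D_r$ be the closed $r$-neighborhood of $D$.

### A.1 Decomposition over scales

Let $\psi\ge0$ be smooth, radial and supported in the ball of radius $1/2$, with $\int\psi^2=1$. Put $\varphi=\psi*\psi$ and
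$$c_\ell(x)=\ell^{2\nu-1}\varphi(x/\ell),\qquad K_\ell=\int_0^\ell c_r\,dr,\qquad v_\ell=K_\ell(0)=\frac{\ell^{2\nu}}{2\nu}.$$
Then $K_\ell(x)=\ell^{2\nu}K_1(x/\ell)$ vanishes for $|x|\ge\ell$, and $K_\ell-K_r$ is positive semidefinite for $r\le\ell$. If $\nu<1$, there is $\kappa>0$ such that
$$K_\ell(x)=v_\ell+\rho_\ell(x)-\kappa|x|^{2\nu},\qquad\rho_\ell(x)=\int_\ell^\infty r^{2\nu-1}\big(1-\varphi(x/r)\big)dr.\tag{1}$$
The function $\rho_\ell(x)=\ell^{2\nu}\rho_1(x/\ell)$ is smooth and even, and vanishes at $0$.

The Fourier transform $\hat K_\ell(\omega)=\int_0^\ell r^{2\nu+d-1}\hat\varphi(r\omega)dr$ is positive and continuous. At infinity it equals $C|\omega|^{-2\nu-d}(1+O(|\omega|^{-2}))$, with $C$ independent of $\ell$. The Matérn spectral density has the same form, with a constant proportional to $\theta$.

We use the following criterion ([18]; [20, Theorem 1]). Two centered stationary Gaussian fields with spectral densities $f_0,f_1$ have equivalent laws on $D$ if $f_0(\omega)\asymp|\omega|^{-\gamma}$ at infinity for some $\gamma>d$, and $(f_1/f_0-1)^2$ is integrable outside a compact set. It applies because $d\le3$. Moreover, the Cameron–Martin space of $K_\ell$ on $D$ contains all smooth functions. Hence there is $\theta_*>0$ such that
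$$\mathcal N(y,K_\ell I_p)\text{ is equivalent to }\mathsf G_{\theta_*}\text{ on }D,\quad\text{for all }\ell>0\text{ and all smooth }y.\tag{2}$$
In particular, these laws have full support in $C(D,\mathbb R^p)$.

Replacing $(Z,g)$ by $(cZ,\,cg(\cdot/c))$ for a suitable $c$, and using (2), **we assume in Sections A.1–A.6 that $\theta=\theta_*$ and that $Z$ has covariance $K_1I_k$.** With an $\mathbb R^k$-valued white noise $\Xi$, we write $Z=W_0$, where
$$W_\ell(x)=\int_\ell^1\!\int_{\mathbb R^d}r^{\nu-(d+1)/2}\,\psi\Big(\frac{x-y}r\Big)\,\Xi(dy,dr).$$
Let $\mathcal F_\ell=\sigma(W_r:r\ge\ell)$. For $\ell>0$, the field $W_\ell$ is smooth. The remainder $Z-W_\ell$ is independent of $\mathcal F_\ell$ and has covariance $K_\ell I_k$.

Time runs as $\ell$ decreases, and drifts and brackets are taken per unit of this time. Thus $W_\ell(x)$ and $W_\ell(y)$ are continuous martingales with bracket density $c_\ell(x-y)I_k$.

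### A.2 Three preliminary lemmas

**Lemma A.1.** *Let $\nu'<\nu$, $0<a<\min(\nu,1)$ and $m\ge1$. There is an almost surely finite variable $A$ such that, on $D_1$ and for all $0<r\le\ell\le1$,*
$$|W_r-W_\ell|\le A\ell^{\nu'},\qquad r^{|\beta|}|\partial^\beta(W_r-W_\ell)|\le Ar^a\quad(1\le|\beta|\le m).$$
*The first bound also holds for $r=0$.*

*Proof.* For $r\in[2^{-j-1},2^{-j}]$, the field $2^{j\nu}(W_r-W_{2^{-j}})$, viewed in the variables $(2^jx,2^jr)$, is a smooth stationary martingale whose law does not depend on $j$. By Sobolev embedding and Doob's inequality, the supremum in $r$ of its $C^m$ norm on a unit cube has all moments. A union bound over $O(2^{jd})$ cubes and the Borel–Cantelli lemma give
$$|\partial^\beta(W_r-W_{2^{-j}})|\le A\,2^{j(|\beta|-\nu')},\qquad|\beta|\le m.$$
We sum over $j$, taking $\nu'=a$ for the second bound. ∎

Let $T$ be a function on $D^j$ with values in $(\mathbb R^p)^{\otimes j}$. For a finite set $S\subset D$, we view $K_r$ as a matrix indexed by $S$. We let $\|T\|_r$ be the supremum over $S$ of the Euclidean norm of the tensor $(K_r^{-1/2})^{\otimes j}T|_{S^j}$. For $j=2$, we define $\|T\|_{r,\mathrm{op}}$ in the same way with the operator norm. Both quantities are non-increasing in $r$.

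Fix an integer $m_0\ge(\nu+d/2)/2$ and put $m=8m_0$. We set
$$[T]_r=\max_{|\beta|\le m}\ \sup_{D_r^j}\ r^{|\beta|}|\partial^\beta T|.$$

**Lemma A.2.** *Let $j\le4$ and $r\le\ell\le1$. Let $T$ be smooth on $D_r^j$ and vanish on tuples of diameter larger than $3\ell$. Then*
$$\|T\|_r\lesssim r^{-j\nu-d/2}(\ell/r)^{d(j-1)/2}[T]_r.$$
*If $j=2$ and $\ell=r$, then also $\|T\|_{r,\mathrm{op}}\lesssim r^{-2\nu}[T]_r$.*

*Proof.* Multiply $T$, in each variable, by a cutoff equal to one on $D$, supported in $D_r$ and smooth at scale $r$. Rescaling space by $r$ replaces $K_r$ by $K_1$ and produces the factor $r^{-j\nu}$.

Put $\Lambda=(1-\Delta)^{m_0}$. Since $\hat K_1\gtrsim(1+|\omega|^2)^{-2m_0}$, every finitely supported measure $u$ satisfies $\|\Lambda^{-1}u\|_{L^2}^2\lesssim u^\top K_1u$. Also,
$$\langle T,u_1\otimes\dots\otimes u_j\rangle=\langle\Lambda^{\otimes j}T,\ \Lambda^{-1}u_1\otimes\dots\otimes\Lambda^{-1}u_j\rangle .$$
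The two norms are therefore bounded by constant multiples of the $L^2$ norm of $\Lambda^{\otimes j}T$ and of its norm as an integral operator. This function is $O([T]_r)$, and its support has volume $O(r^{-d}(\ell/r)^{d(j-1)})$. This gives the first bound. The Schur test gives the second. ∎

The next lemma is the flat case of O'Neill's formula for Riemannian submersions [15]. We write $n_i$ and $H_i$ for the gradient and the Hessian of the $i$-th component $g^i$.

**Lemma A.3.** *Under Condition 3.2, $H_in_j=0$ for all $i,j$.*

*Proof.* Differentiating $n_i\cdot n_j=\delta_{ij}$ gives $H_in_j=-H_jn_i$, and in particular $H_in_i=0$. The array $n_l\cdot H_in_j$ is symmetric in $(l,j)$ and antisymmetric in $(i,j)$, so it vanishes.

Put $u=H_in_j$. Differentiating $H_in_i=0$ along $n_j$ and pairing with $n_j$ gives $D^3g^i(n_i,n_j,n_j)=-|u|^2$. Differentiating $n_j\cdot H_in_j=0$ along $n_i$ gives $D^3g^i(n_i,n_j,n_j)=2|u|^2$. Hence $u=0$. ∎

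For nearby points $w,w',w''$, Taylor's formula then yields
$$\begin{gathered}n_i(w)\cdot n_j(w')-\delta_{ij}=O(|w-w'|^2),\qquad H_i(w)n_j(w')=O(|w-w'|),\\ n_l(w'')\cdot H_i(w)n_j(w')=O(|w-w'|\,|w-w''|).\end{gathered}\tag{3}$$
Each remainder is a sum of monomials of the indicated degree multiplied by smooth functions. These estimates can therefore be differentiated.

### A.3 Gaussian approximation at small scales

In this section and the next, Condition 3.1 holds. If $\nu>d/4$, we fix $a\in(d/4,\min(\nu,1))$. If $(d,\nu)=(2,1/2)$, we fix $a=0.49$. A smooth map $z:D_L\to\mathbb R^k$ is *$L$-regular* if $L^{|\beta|}|\partial^\beta z|\le L^a$ for $1\le|\beta|\le m$.

**Proposition A.4.** *Let $g\in C_c^\infty(\mathbb R^k,\mathbb R^p)$ satisfy Condition 3.2 near a compact set $V$. Put $g_\ell(w)=\mathbb E\,g(w+\sqrt{v_\ell}\,\xi)$, with $\xi$ standard Gaussian. For $L$ small and every $L$-regular $z$ with $z(D)\subset V$, there is a Gaussian law $\mathsf Q_z$ on $C(D,\mathbb R^p)$, with mean $g_L(z)$, such that:*

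*(i) the total variation distance between $\mathsf Q_z$ and the law of $g(z+Z-W_L)$ tends to zero as $L\to0$, uniformly in $z$;*

*(ii) $\mathsf Q_z$ is equivalent to $\mathsf G_{\theta_*}$;*

*(iii) if $Dg(z(x))$ is constant on $D_L$, the Kullback–Leibler divergence $\mathrm{KL}\big(\mathsf Q_z\,\|\,\mathcal N(g_L(z),K_LI_p)\big)$ is bounded uniformly in $L$ and $z$.*

*Proof.* **Step 1: the martingale.** Put $z_\ell=z+W_\ell-W_L$ for $\ell\le L$. We stop the process at the first scale where one of the bounds
$$\sup_{D_1}|W_\ell-W_L|\le L^a,\qquad\sup_{D_1}\ell^{|\beta|}|\partial^\beta(W_\ell-W_L)|\le\ell^a\quad(1\le|\beta|\le m)$$
becomes an equality. By Lemma A.1, used with exponents larger than $a$, the probability $\epsilon_L$ of ever stopping tends to zero. It does not depend on $z$.

Until stopping, $z_\ell(D_\ell)$ lies within $O(L^a)$ of $V$, and $\ell^{|\beta|}|\partial^\beta z_\ell|\le2\ell^a$ on $D_\ell$. Consequently, for $r\le\ell$,
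$$[z_\ell(x)-z_\ell(y)]_r\lesssim(r/\ell)\,\ell^a\quad\text{on }\{|x-y|\le3r\}.\tag{4}$$

The processes $M_\ell(x)=g_\ell(z_\ell(x))$ and $D^jg_\ell(z_\ell(x))$ are martingales, and $M_0=g(z+Z-W_L)$. Let $J_j(x,y)$ be the $p\times p$ matrix with entries
$$\big\langle D^jg^i_\ell(z_\ell(x)),\,D^jg^{i'}_\ell(z_\ell(y))\big\rangle .$$
The bracket density of $M(x)$ and $M(y)$ is $c_\ell J_1$, and the drift of $J_j$ is $c_\ell J_{j+1}$. Here and below, stationary kernels are evaluated at $x-y$.

**Step 2: a comparison inequality.** Let $\Sigma_\ell$ be a continuous semimartingale of covariance kernels such that $\Sigma_\ell\ge K_\ell I_p/2$ until stopping, and $\Sigma_\ell\to0$ as $\ell\to0$. Define
$$T_2=c_\ell J_1+\operatorname{drift}(\Sigma),$$
and let $T_3$ and $T_4$ be the densities of the brackets $\langle\Sigma,M\rangle$ and $\langle\Sigma,\Sigma\rangle$.

Fix a finite set $S$ and a continuous function $F:(\mathbb R^p)^S\to[0,1]$. Let $\Phi(y,\Sigma)$ be the integral of $F$ under $\mathcal N(y,\Sigma)$. Since $\partial_\Sigma\Phi=\frac12D_y^2\Phi$, Itô's formula shows that $\Phi(M_\ell,\Sigma_\ell)$ has drift
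$$\tfrac12\langle D_y^2\Phi,T_2\rangle+\tfrac12\langle D_y^3\Phi,T_3\rangle+\tfrac18\langle D_y^4\Phi,T_4\rangle.$$
Differentiating the Gaussian density, and using the Cauchy–Schwarz inequality with the variance formula for Hermite tensors, we get
$$|\langle D_y^j\Phi,T\rangle|\le\sqrt{j!}\,\big|(\Sigma_\ell^{-1/2})^{\otimes j}T\big|\le2^{j/2}\sqrt{j!}\,\|T\|_\ell .$$
Suppose that, until stopping and for some $\eta>0$,
$$\|T_2\|_\ell+\|T_3\|_\ell+\|T_4\|_\ell\lesssim\ell^{\eta-1}.\tag{5}$$
If no stopping occurs, $\Phi(M_\ell,\Sigma_\ell)\to F(M_0)$. Taking expectations of the stopped process, we obtain
$$|\mathbb E F(M_0)-\Phi(M_L,\Sigma_L)|\le\epsilon_L+CL^\eta,$$
uniformly in $S$ and $F$. This proves (i) with $\mathsf Q_z=\mathcal N(M_L,\Sigma_L)$. It remains to construct $\Sigma$.

**Step 3: the case $\nu>d/4$.** Take $\Sigma_\ell=K_\ell I_p$. Then $T_3=T_4=0$ and $T_2=c_\ell(J_1-I_p)$. All derivatives of $g_\ell-g$ are $O(v_\ell)$. By (3) and (4), $[T_2]_\ell\lesssim\ell^{2\nu-1+2a}$. Lemma A.2 gives
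$$\|T_2\|_\ell\lesssim\ell^{2a-d/2-1},$$
which is (5). Statement (ii) follows from (2), and the divergence in (iii) is zero.

**Step 4: the case $(d,\nu)=(2,1/2)$.** The previous bound is no longer integrable, so we correct the covariance. Put $\delta=1/20$, $\lambda=\ell^{1+\delta}$ and $\tilde K=K_\ell-K_\lambda$. By (1), the functions
$$s_\ell=K_\ell+\kappa|x|=v_\ell+\rho_\ell,\qquad b_\ell=\kappa|x|K_\ell+\tfrac12K_\ell^2=\tfrac12\big(s_\ell^2-\kappa^2|x|^2\big)$$
are smooth. For $b_\ell$, this uses that $|x|^{4\nu}$ is a polynomial. Moreover, $b_\ell(x)=\ell^2b_1(x/\ell)$ is supported in $|x|\le\ell$, and $\partial_\ell s_\ell=c_\ell$, $\partial_\ell b_\ell=s_\ell c_\ell$. Define
$$N=J_1-I_p+s_\ell J_2,\qquad B_\ell=\tilde KN-b_\ell J_2,\qquad\Sigma_\ell=K_\ell I_p+B_\ell .$$
The drift of $N$ is $s_\ell c_\ell J_3$. With $\lambda'=d\lambda/d\ell$, the drift of $\Sigma$ is therefore
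$$-c_\ell I_p-(c_\ell-\lambda'c_\lambda)N+\tilde Ks_\ell c_\ell J_3+s_\ell c_\ell J_2-b_\ell c_\ell J_3,$$
and so
$$T_2=\lambda'c_\lambda N+(\tilde Ks_\ell-b_\ell)c_\ell J_3.\tag{6}$$

*Estimate of $N$.* Put $w=z_\ell(x)$ and $w'=z_\ell(y)$. Expanding $g_\ell=g+\frac12v_\ell\Delta g+O(v_\ell^2)$ gives
$$N=\big(Dg(w)Dg(w')^\top-I_p\big)+v_\ell F_1(w,w')+\rho_\ell J_2+O(v_\ell^2).$$
Here $F_1$ is smooth and $F_1(w,w)=\frac12\Delta(Dg\,Dg^\top)(w)=0$. We have $v_\ell=\ell$, and $[\rho_\ell]_r\lesssim\ell(r/\ell)^2$ on $|x-y|\le r$. By (3) and (4),
$$[c_rN]_r\lesssim(r/\ell)^2\ell^{2a}+\ell^{1+a},\qquad r\le\ell.\tag{7}$$

*Positivity of $\Sigma$.* Since $\tilde K=\int_\lambda^\ell c_r\,dr$, Lemma A.2 and (7) give
$$\|B_\ell\|_{\ell,\mathrm{op}}\lesssim\int_\lambda^\ell r^{-1}[c_rN]_r\,dr+\ell\lesssim\ell^{2a}.$$
For small $L$ this is at most $1/2$, so $\Sigma_\ell\ge K_\ell I_p/2$.

*Proof of (5).* By (7) and Lemma A.2,
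$$\|\lambda'c_\lambda N\|_\ell\lesssim\frac\lambda\ell\,\lambda^{-2}[c_\lambda N]_\lambda\lesssim\ell^{-1}\big(\ell^{\delta+2a-1}+\ell^{a-\delta}\big).$$
The other terms vanish on tuples of diameter larger than $3\ell$. For such a tensor of order $j$, Lemma A.2 with $r=\lambda$ gives
$$\|T\|_\ell\lesssim\ell^{-j/2-1-3j\delta/2}\,[T]_\lambda.\tag{8}$$
Since $[\tilde K]_\lambda\lesssim\ell$, the second term of (6) has $[\,\cdot\,]_\lambda\lesssim\ell^2$.

The martingale part of the $(i,i')$ entry of $d\Sigma(x,y)$ is $P\cdot dW(x)+P'\cdot dW(y)$, where
$$P=\tilde K\,H_i(w)n_{i'}(w')+P_0,\qquad[P_0]_\lambda\lesssim\ell^2,$$
and $P'$ is obtained by exchanging $(x,i)$ and $(y,i')$. Each entry of $T_4$ is a sum of scalar products of two such vectors, multiplied by $c_\ell$. The second estimate in (3) gives $[T_4]_\lambda\lesssim\ell^{2+2a}$.

In $T_3$, the vector $P$ or $P'$ is paired with the gradient of a component of $g_\ell$ at a third point, and multiplied by $c_\ell$. The third estimate in (3) gives $[T_3]_\lambda\lesssim\ell^{1+2a}$.

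By (8), these three terms have norms at most constant multiples of
$$\ell^{-1}\ell^{1-3\delta},\qquad\ell^{-1}\ell^{2a-6\delta},\qquad\ell^{-1}\ell^{2a-1/2-9\delta/2},$$
respectively. Thus (5) holds with $\eta=0.03$.

*Proof of (ii) and (iii).* We have $\|B_L\|_L<\infty$ and $\|B_L\|_{L,\mathrm{op}}\le1/2$. The Feldman–Hájek theorem and (2) give (ii), and the divergence in (iii) is at most $\|B_L\|_L^2$.

If $Dg(z(x))$ is constant, the first term in the expansion of $N$ vanishes at $\ell=L$. Then (7) improves to $[c_rN]_r\lesssim(r/L)^2L+L^{1+a}$, and Lemma A.2 gives
$$\|B_L\|_L\lesssim\int_{L^{1+\delta}}^Lr^{-2}\big((r/L)^2L+L^{1+a}\big)dr+1\lesssim1.$$
This proves (iii). ∎

### A.4 Proof of Theorem 3.3: absolute continuity and equivalence

**Sufficiency in (i).** Assume Condition 3.2. If $D^2g=0$, then on each component of $U$ the field $g(Z)$ agrees with a constant plus $p$ independent copies of $Z_1$. The claim follows from (2).

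Now assume Condition 3.1. Let $\mathsf G_{\theta_*}(B)=0$, and let $V_0\subset U$ be compact. Choose a compact neighborhood $V\subset U$ of $V_0$, and $\tilde g\in C_c^\infty$ equal to $g$ near $V$. By Lemma A.1, almost surely on $\{Z(D)\subset V_0\}$, the field $W_L$ is $L$-regular and maps $D$ into $V$ for all small $L$. Conditioning on $W_L$ and using Proposition A.4(i)–(ii), we get
$$\mathbb P\big(Z(D)\subset V_0,\ g(Z)\in B\big)\le o(1)+\sup_z\mathbb P\big(\tilde g(z+Z-W_L)\in B\big)\longrightarrow0 .$$
Exhausting $U$ by compact sets gives $\mathsf P_g(B)=0$.

**Proof of (iii).** It remains to show that $\mathsf P_g(B)>0$ when $B$ is a set of $O$-valued paths with $\mathsf G_{\theta_*}(B)>0$. We may assume that these paths take values in a compact set $O_0\subset O$. Choose a compact neighborhood $O_1\subset O$ of $O_0$, and $\tilde g\in C_c^\infty$ equal to $g$ near $V=\iota(O_1)$.

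Let $X$ have covariance $K_1I_p$, with coarse parts $X_L$ defined like $W_L$. By Lévy's zero-one law, there is a realization with $X\in B$ that satisfies the bounds of Lemma A.1, for exponents larger than $a$, and such that along dyadic $L\to0$,
$$\mathcal N(X_L,K_LI_p)(B)\to1.\tag{9}$$

The maps $\tilde g_L\circ\iota$ converge to the identity on $O_1$, with all their derivatives. For small $L$, they therefore have right inverses $\chi_L$ on a fixed neighborhood of $O_0$, with values in $O_1$ and uniformly bounded derivatives. Put $z=\iota(\chi_L(X_L))$. For small $L$, this map is $L$-regular, takes values in $V$, and satisfies $\tilde g_L(z)=X_L$.

Let $E$ be the linear part of $\iota$. On $\iota(O)$ we have $Dg\,E=Dg\,Dg^\top=E^\top E=I_p$, which forces $Dg=E^\top$. So Proposition A.4(iii) applies. For probability measures $\mathsf P$ and $\mathsf Q$,
$$\mathsf Q(B^c)\log\big(1/\mathsf P(B^c)\big)\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\log2 .$$
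Together with (9), this gives $\mathsf Q_z(B)\to1$.

By Proposition A.4(i), with probability tending to one, $\tilde g(z+Z-W_L)\in B$. Also with probability tending to one, $z+Z-W_L$ maps $D$ into the neighborhood of $V$ where $\tilde g=g$. By (2), this field has a law equivalent to that of $Z$. Hence $\mathsf P_g(B)>0$. ∎

### A.5 Proof of Proposition 3.4

We first take $f\in C_c^\infty(\mathbb R^k)$ and a closed cube $Q$ in the interior of $D$.

**Step 1: quadratic variations.** Results of this type are classical [8, 12]; we include a proof for all $\nu$. Choose $a<\min(\nu,1)$, $\nu'<\nu$ and $\delta>0$ such that
$$(1-\delta)\min(\nu'+a,\,2\nu')>\nu,$$
and an integer $N>\nu/\delta$. Let $\Delta_h^N$ be the $N$-th difference with step $h$ along the first axis, and put $\ell=h^{1-\delta}$. By Lemma A.1,
$$f(Z)=f(W_\ell)+\nabla f(W_\ell)\cdot(Z-W_\ell)+O(\ell^{2\nu'}),\qquad\Delta_h^Nf(W_\ell)=O(h^{\delta N}).$$
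Also, $\nabla f(W_\ell)$ varies by $O(\ell^a)$ over a distance $Nh$. Almost surely and uniformly on $Q$, we thus have
$$\Delta_h^Nf(Z)=\nabla f(W_\ell)\cdot\Delta_h^N(Z-W_\ell)+o(h^\nu).$$

Let $V_N(t)\lesssim\min(1,t^{2N})$ be the variance of an $N$-th difference with step $t$ of a field with covariance $\varphi$. Each component of $h^{-\nu}\Delta_h^N(Z-W_\ell)$ has variance $\int_0^{\ell/h}r^{2\nu-1}V_N(1/r)\,dr$, which tends to some $\kappa_N\in(0,\infty)$. This field has range of dependence $O(\ell)$. A conditional mean and variance computation given $\mathcal F_\ell$ yields
$$h^{-2\nu}\int_Q\big(\Delta_h^Nf(Z)\big)^2dx\longrightarrow\kappa_N\int_Q|\nabla f(Z)|^2dx\quad\text{in probability.}\tag{10}$$

**Step 2: choice of differences in the rigid regime.** Here $\nu<1$ and $2q\nu\le d$. For $u\in(\mathbb R^d)^q$, write $u_{ij}=u_i-u_j$ and put
$$\Theta(u)=\tfrac12\kappa^2|u_{12}|^{4\nu}\quad(q=2),\qquad\Theta(u)=-\kappa^3|u_{12}||u_{13}||u_{23}|\quad(q=3).$$
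This function is even and homogeneous of degree $2q\nu$. We construct a finitely supported signed measure $\pi$ on $(\mathbb R^d)^q$ such that:

- (a) $\pi$ is a linear combination of tensor products of $q$ sixth-order finite differences;
- (b) $\pi$ is invariant under $u\mapsto-u$;
- (c) $\pi$ annihilates homogeneous functions of degree $2(q-1)\nu$;
- (d) $\int\Theta\,d\pi=1$.

It suffices to find one such tensor product that does not annihilate $\Theta$. We then symmetrize it to get a measure $\pi_0$, subtract $2^{2(q-1)\nu}\pi_0$ from the dilation of $\pi_0$ by $2$, and normalize.

For $q=2$, use the same difference $(e_j)$ in both variables. Since $4\nu\in(0,3]\setminus\{2\}$, the sum $\sum_{j,j'}e_je_{j'}|j-j'|^{4\nu}$ is a non-zero multiple of
$$\int_{\mathbb R}\Big|\sum_je_je^{\mathrm ij\omega}\Big|^2|\omega|^{-1-4\nu}d\omega>0.$$

For $q=3$, take $u_1=(t_1,0,0)$, $u_2=(t_2,0,0)$ and $u_3=(t_3,1,0)$, with $t_1>t_2$. Put $G(t)=\sqrt{1+t^2}$, $G_1(t)=tG(t)$, $s=t_1-t_3$ and $t=t_2-t_3$. Then
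$$\partial_{t_1}^6\partial_{t_2}^6\big(|u_{12}||u_{13}||u_{23}|\big)=G_1^{(6)}(s)G^{(6)}(t)-G^{(6)}(s)G_1^{(6)}(t).$$
This antisymmetric function of $(s,t)$ is not identically zero, since $G^{(6)}$ and $G_1^{(6)}$ are non-zero and have opposite parities. It tends to zero as $t_3\to\infty$, so its sixth derivative in $t_3$ is not identically zero. Differences with a small step then give the required product.

**Step 3: conditional expectations.** Define
$$A_h(x)=\int\prod_{i=1}^qf\big(Z(x+hu_i)\big)\,\pi(du).$$
We claim that, for $h\le\ell\le1$ and $t=h/\ell$,
$$h^{-2q\nu}\,\mathbb E[A_h(x)\mid\mathcal F_\ell]=\mathbb E\big[\operatorname{tr}(D^2f(Z(x)))^q\mid\mathcal F_\ell\big]+O\big(t+h^{2\nu}+t^2h^{-q\nu}\big).\tag{11}$$
Throughout this step, $O(\cdot)$ is meant in $L^2$, uniformly in $x$, $h$ and $\ell$.

Put $\varepsilon=\ell^\nu$ and $w=W_\ell(x)$, and write $Z(x+\ell y)=w+\varepsilon(\omega(y)+\zeta(y))$. Here $\omega(y)=(W_\ell(x+\ell y)-w)/\varepsilon$, and $\zeta$ is independent of $\mathcal F_\ell$ with covariance $K_1I_k$. Since $\nu<1$, the derivatives of $\omega$ have variances bounded uniformly in $\ell$, and $\omega(0)=0$. By Sobolev embedding, all its $C^j$ norms on a fixed ball have bounded moments.

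Let $f_\varepsilon(y)=(f(w+\varepsilon y)-f(w))/\varepsilon$. This function has linear growth, and $|D^jf_\varepsilon|\lesssim\varepsilon^{j-1}$ for $j\ge1$. By (a), the left-hand side of (11) equals
$$(ht)^{-q\nu}\int\mathbb E\Big[\prod_{i=1}^qf_\varepsilon\big(\omega(tu_i)+\zeta(tu_i)\big)\,\Big|\,\mathcal F_\ell\Big]\pi(du).$$

We expand this expectation in the off-diagonal covariances $K_1(tu_{ij})$, around the matrix with all entries equal to $v_1$. By Gaussian interpolation, differentiation in the $(i,j)$ covariance applies the operator $\nabla_i\cdot\nabla_j$ to the product. Derivatives of order $q$ are therefore $O(\varepsilon^q)$, and those of order $q+1$ are $O(\varepsilon^{q+2})$. By (1),
$$K_1(tu_{ij})-v_1=\rho_1(tu_{ij})-\kappa|tu_{ij}|^{2\nu}=O(t^{2\nu}).$$
Taylor's formula at order $q$ shows that the expectation is
$$\sum_{|n|\le q}\ \prod_{i<j}\big(-\kappa|tu_{ij}|^{2\nu}\big)^{n_{ij}}R_n(tu)+O\big(t^{2\nu(q+1)}\varepsilon^{q+2}\big).$$
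The functions $R_n$ are smooth, and their $C^6$ norms are $O(1)$. These norms are $O(\varepsilon^q)$ when $|n|=q$. The remainder contributes $O(h^{2\nu})$ to (11). The other terms are of three kinds.

1. The product is a polynomial of degree at most two in one of the variables $u_i$. We expand $R_n$ in this variable and use (a). The integral against $\pi$ is $O(t^4)$, which contributes $O(t^2h^{-q\nu})$ because $q\nu\le2$.

2. The product is a multiple of $|u_{12}|^{2\nu}$ with $q=2$, or of $|u_{ij}||u_{il}|$ with $q=3$ and $i,j,l$ distinct. The constant term of $R_n$ is annihilated by (c), and its linear term by (b). The integral is $O(t^{2(q-1)\nu+2})$, which again contributes $O(t^2h^{-q\nu})$.

3. The product is a multiple of $\Theta$. This term equals
$$t^{2q\nu}\varepsilon^q\,\Theta(u)\Big(\mathbb E\big[\operatorname{tr}(D^2f(Z(x)))^q\mid\mathcal F_\ell\big]+O(t)\Big).$$
By (d), it gives the main term of (11).

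This list is exhaustive. Indeed, when $q=3$ we have $2\nu=1$, so even powers of $|u_{ij}|^{2\nu}$ are polynomials. This proves (11).

**Step 4: weak convergence.** For dyadic $h$, put
$$T_h=h^{-2q\nu}\int_QA_h(x)\,dx,\qquad T=\int_Q\operatorname{tr}(D^2f(Z(x)))^q\,dx.$$
By (a), $A_h(x)$ is a combination of products of $q$ increments of $f(Z)$, so $\|A_h(x)\|_{L^2}\lesssim h^{q\nu}$. Given $\mathcal F_h$, the field $A_h$ has range of dependence $O(h)$. Hence
$$\mathbb E\big(T_h-\mathbb E[T_h\mid\mathcal F_h]\big)^2\lesssim h^{d-2q\nu}\le1.$$
For dyadic $\ell\in[h,1/2]$, given $\mathcal F_{2\ell}$, the field $\mathbb E[A_h\mid\mathcal F_\ell]$ has range of dependence $O(\ell)$. By (11),
$$\mathbb E\big(\mathbb E[T_h\mid\mathcal F_\ell]-\mathbb E[T_h\mid\mathcal F_{2\ell}]\big)^2\lesssim\ell^d\big(1+(h/\ell)^4h^{-2q\nu}\big).$$
Since $d<4$, these bounds sum to $O(1+h^{d-2q\nu})$. Also, $\mathbb ET_h$ is bounded, by (11) with $\ell=1$. Thus $T_h$ is bounded in $L^2$.

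As $q\nu<2$, (11) shows that $\mathbb E[T_h\mid\mathcal F_\ell]\to\mathbb E[T\mid\mathcal F_\ell]$ in $L^2$ for each fixed $\ell$. It follows that $T_h\to T$ weakly in $L^2$.

**Step 5: conclusion.** For each model, take countably many functions $f\in C_c^\infty$ such that $g$ agrees with one of them near any given compact subset of $U$. Take also all cubes $Q$ with rational vertices. Along a common subsequence, (10) holds almost surely for all these choices.

In the rigid regime, apply Mazur's lemma in a weighted Hilbert sum of the corresponding $L^2$ spaces. This gives common convex combinations of the $T_h$, involving steps $h$ that tend to zero, which converge strongly. A subsequence converges almost surely.

On $\{Z(Q)\subset U\}$, the statistics computed from $Y$ eventually agree with those computed from one of the fields $f(Z)$. Almost sure limits are preserved under equivalence of measures. Undoing the scaling of Section A.1 multiplies them by $\theta/\theta_*$ and $(\theta/\theta_*)^q$, respectively. Dividing by the volume of $Q$ and shrinking $Q$ to $x$ gives the proposition. ∎

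### A.6 End of the proof of Theorem 3.3

Let $x_0$ be the center of $D$. Suppose that Condition 3.2 fails. Then there is a unit vector $e\in\mathbb R^p$ such that $\phi=|\nabla(e\cdot g)|^2-1$ is not identically zero.

Suppose instead that Condition 3.2 holds, that the regime is rigid, and that some Hessian $H_i$ is not identically zero. Then $\phi=\operatorname{tr}H_i^q$ is not identically zero. This is clear for $q=2$. For $q=3$, differentiating $H_in_i=0$ shows that the derivative of $H_i$ along $n_i$ is $-H_i^2$. The derivative of $\operatorname{tr}H_i^3$ along $n_i$ is thus $-3\operatorname{tr}H_i^4$, which is non-zero wherever $H_i\neq0$.

In both cases, Proposition 3.4 provides a functional that equals $\phi(Z(x_0))$ on $\{Z(D)\subset U\}$ and vanishes $\mathsf G_{\theta_*}$-almost surely. With positive probability, $Z(D)$ lies in a ball of $U$ on which $\phi\ne0$. Hence $\mathsf P_g$ is not absolutely continuous, which completes (i).

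If $U$ is connected and $g$ is analytic, the zero set of $\phi$ is Lebesgue null. Since $Z(x_0)$ has a density, the two measures are orthogonal. This proves (ii). ∎

### A.7 Proofs of Theorems 4.1 and 4.2

The event $\{\min_D|Z|>0\}$ has positive probability, because the law of $Z$ has full support. If $k\min(\nu,1)>d$, choose $a<\min(\nu,1)$ with $ka>d$. The paths of $Z$ are Hölder continuous with an exponent larger than $a$. A zero therefore forces $|Z|\le h^a$ at some point of a grid of mesh $h$, for all small $h$. This has probability $O(h^{ka-d})$, so there is almost surely no zero.

**Gamma fields.** Apply Proposition 3.4 to $g(z)=|z|^2$. Part (i) recovers $4\theta Y$, and hence $\theta$. In the rigid regime, part (ii) recovers $(2\theta)^qk$, and hence $k$. This proves the orthogonality statements.

If $(k,\theta)=(k',\theta')$, the latent fields have equivalent laws, and so do the gamma fields. In the flexible regime, apply Theorem 3.3(iii) to $g(z)=|z|$ on $\mathbb R^k\setminus\{0\}$, with $\iota(y)=(y,0,\dots,0)$. The resulting reference measure does not depend on $k$. This proves Theorem 4.1.

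**Student fields.** Multiplying $(Z_0,Z)$ by a constant does not change $Y$, so we take $\theta=1$ in both models. The laws are then equivalent when $(k,\mu,\tau)=(k',\mu',\tau')$.

In the flexible regime, Theorem 3.3(iii) applies to $(z_0,z)\mapsto(z_0,|z|)$. The laws of $(Z_0,|Z|)$, restricted to $\{\min_D|Z|>0\}$, are thus equivalent for all $k$ and $\alpha$. This gives the non-orthogonality and the equivalence in (i).

For orthogonality, we work near $x_0$, where $Z\ne0$ almost surely. Let $g(z_0,z)=\mu+\tau z_0/|z|$. A direct computation gives
$$V:=|\nabla g|^2=\frac{\tau^2+(g-\mu)^2}{|z|^2},\qquad\frac{\nabla V\cdot\nabla g}{V^2}=\frac{4(g-\mu)}{\tau^2+(g-\mu)^2}.$$
Proposition 3.4(i) recovers the field $V(Z_0,Z)$. Applying it again to $V+g$ and $V-g$ recovers $(\nabla V\cdot\nabla g)(Z_0,Z)$.

Near $x_0$, the field $Y$ is continuous and non-constant. The path therefore determines the rational function $y\mapsto(y-\mu)/(\tau^2+(y-\mu)^2)$ on an interval, and hence its poles $\mu\pm\mathrm i\tau$. It then determines
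$$|Z|^2=\big(\tau^2+(Y-\mu)^2\big)/V$$
near $x_0$. In the rigid regime, Proposition 3.4(ii) applied to this field recovers $k$. ∎

### A.8 Proof of Theorem 4.4

Let $\mathsf G_\theta$ have spatial scale $\alpha_1$, and put $R=\sqrt Y$. By Theorem 4.1 and scaling, the law of $R$ has density $\mathcal L(R/\sqrt\theta)$ with respect to $\mathsf G_\theta$, for a function $\mathcal L$ that does not depend on $\theta$. We may assume that the true value is $\theta=1$.

Under $\mathsf G_1$, we have $n\hat\theta_n=\sum_{i\le n}\xi_i^2$, where the standardized innovations $\xi_i$ are independent standard Gaussian variables. They generate the $\sigma$-field of the path. Thus $\mathcal L$ can be approximated in $L^1$ by functions of finitely many $\xi_i$, and the central limit theorem remains valid under $\mathcal L\,d\mathsf G_1$. This proves (i).

Put $\theta_n=e^{t/\sqrt n}$, and let $\mathcal L_n(R_n)$ be the conditional expectation of $\mathcal L$ given $R_n$ under $\mathsf G_1$. The exact likelihood ratio is the Gaussian likelihood ratio multiplied by
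$$\mathcal L_n(R_n/\sqrt{\theta_n})\,/\,\mathcal L_n(R_n).$$
The Gaussian ratio has the expansion stated in (ii), so the Gaussian laws of $R_n$ with parameters $\theta_n$ and $1$ are mutually contiguous.

We have $\mathcal L_n\to\mathcal L$ in $L^1(\mathsf G_1)$. Choose bounded continuous functions $F_j$ of finitely many coordinates that also converge to $\mathcal L$ in $L^1(\mathsf G_1)$. For any $j_n\to\infty$ slowly enough, $(\mathcal L_n-F_{j_n})(R_n/\sqrt{\theta_n})$ tends to zero in probability under $\mathsf G_{\theta_n}$, by scaling. By contiguity, the same holds under $\mathsf G_1$. Since $\theta_n\to1$, we may also require that $F_{j_n}(R_n/\sqrt{\theta_n})-F_{j_n}(R_n)\to0$ in probability.

Both $\mathcal L_n(R_n/\sqrt{\theta_n})$ and $\mathcal L_n(R_n)$ therefore converge in probability to $\mathcal L$, which is almost surely positive under the true law. This proves (ii).

Finally, the Blackwell–Dubins theorem [7] states that if $\mathsf P\ll\mathsf Q$ are laws of a sequence, then their conditional laws given the first $n$ terms merge in total variation, $\mathsf P$-almost surely. As $(x_i)$ is dense and the paths are continuous, this gives (iii). ∎

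### A.9 Proof of Proposition 4.5

Let $\varrho$ be the correlation of $Z_1$ at lag $1/n$. Put $w=\sigma^2(1-\varrho^2)$ and $r_i=\sqrt{y_i}$. Up to a factor that does not depend on $\chi$, the density $p_\chi(y_i\mid y_{i-1})$ equals
$$\Big(\frac{r_i}{\varrho\,r_{i-1}}\Big)^{\chi/2-1}\mathcal I_{\chi/2-1}\Big(\frac{\varrho\,r_{i-1}r_i}{w}\Big),$$
where $\mathcal I$ is the modified Bessel function of the first kind. Uniformly in $\chi\in I$, as $u\to\infty$,
$$\log\mathcal I_{\chi/2-1}(u)=u-\tfrac12\log(2\pi u)-\frac{(\chi-2)^2-1}{8u}+O(u^{-2}).$$
Almost surely, $Y$ is continuous and bounded away from zero. Up to terms free of $\chi$, the criterion is thus
$$\frac\chi2\Big(\log\frac{r_n}{r_1}-(n-1)\log\varrho\Big)-\frac{(\chi-2)^2w}{8\varrho}\sum_{i=2}^n\frac1{r_{i-1}r_i}+O(nw^2).$$
Since $\nu<1/2$, we have $n(1-\varrho)\to\infty$. After division by $n(1-\varrho)$, this expression converges uniformly on $I$ to
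$$\frac\chi2-\frac{(\chi-2)^2\sigma^2}{4}\int_0^1\frac{dx}{Y(x)}.$$
This function is strictly concave, and its maximizer over $I$ is the stated limit.

The field $Z$ is uniformly close to any given constant vector with positive probability. The limit therefore differs from $k$ with positive probability. ∎
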